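# A sharp convergence analysis of the generalized shift-HSS method, uniform in the constraint matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the generalized shift-HSS (SFHSS) iteration for saddle point problems with a real positive definite (1,1)-block $A$ and a constraint matrix $B$ of full column rank. For every shift $\alpha>0$ we find the exact set of parameters $\beta$ for which the iteration converges for all complex $B$. It is a half-line $\beta>\beta_*$, where $\beta_*$ is finite and is given by a numerical range formula. The threshold is also exact for real $B$ when $A$ is block diagonal with at least two blocks, all equal. For the class of matrices with given bounds on their symmetric and skew-symmetric parts, we determine the worst-case threshold up to absolute constants. With the same accuracy we determine the worst-case convergence rate when $\beta$ exceeds a fixed multiple of that threshold, and the best rate over all parameters.

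**Keywords:** generalized shift-HSS splitting; saddle point problem; convergence threshold; numerical range; optimal parameters

**Mathematics Subject Classification:** 65F08, 65F10, 15A60

## 1. Introduction

We are concerned with the saddle point system

$$\mathcal Ax=\begin{pmatrix}A&B\\-B^*&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}.\tag{1.1}$$

Here $A=H+S\in\mathbb R^{n\times n}$, where $H$ is symmetric positive definite and $S$ is skew-symmetric. The $n\times m$ matrix $B$ has full column rank. It is real in the usual applications [1], but we also allow complex $B$.

Many iterations for (1.1) descend from the HSS method [2] or from shift-splitting [3]. The shift-splitting methods in [4–6] converge for all positive parameters, and they keep $A$ unsplit. Motivated by the Uzawa-HSS method [7], Huang [8] placed the HSS product in the (1,1)-block and obtained the SFHSS iteration

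$$\mathcal Px^{k+1}=(\mathcal P-\mathcal A)x^k+\begin{pmatrix}f\\g\end{pmatrix},\qquad \mathcal P=\frac14\begin{pmatrix}\frac1\alpha(\alpha I+2H)(\alpha I+2S)&2B\\-2B^*&\beta B^*B\end{pmatrix},\tag{1.2}$$

with $\alpha,\beta>0$. To recall his result, let $\Pi=B(B^*B)^{-1}B^*$. For a unit vector $u$, write $u^*Au=a+bi$, $u^*HSu=c+di$ and $u^*\Pi u=e$. When $ac+bd\ge0$, Theorem 3.1 of [8] requires $\alpha^2>4|c|_{\max}$ and $\beta>16d^2e/(\alpha^3a^2)$. When $ac+bd<0$, it requires stronger bounds. In both cases the hypotheses imply

$$\alpha^2a+4ac+4bd>0,\qquad \beta>\frac{16d^2e}{\alpha a(\alpha^2a+4ac+4bd)}.\tag{1.3}$$

The vector $u$ comes from an unknown eigenvector of the iteration matrix, so to use the theorem in advance one imposes the conditions for every $u$. They are only sufficient, they exclude small $\alpha$ whenever $HS\ne SH$, and they give no convergence rate. We know of no later improvement.

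For $0<h_1\le h_2$ and $\sigma>0$, let $\mathcal C$ be the class of real matrices $A$, of any order, such that

$$h_1I\preceq H\preceq h_2I,\qquad \|S\|\le\sigma .$$

All norms are 2-norms. Put $\kappa=h_2/h_1$, $\tau=\sigma/h_1$ and

$$\Phi(\alpha)=\frac4\alpha\min\left\{\sqrt\kappa,\ \frac{4\kappa\sigma^2}{\alpha^2},\ \max\left\{\tau,\frac{4\sqrt\kappa\,\sigma^2}{\alpha^2}\right\}\right\}.\tag{1.4}$$

We prove the following results.

1. For each $A$ and **every** $\alpha>0$, the method converges for all complex $B$ **if and only if** $\beta>\beta_*(\alpha;A)$. This number is finite, and its formula involves no eigenvectors (Theorem 3.1). A version for a given $B$ covers all parameters that satisfy (1.3) for every $u$ (Corollary 3.1).
2. The worst threshold over $\mathcal C$ lies between $\Phi(\alpha)/54$ and $6\Phi(\alpha)$, even if only real $B$ are admitted (Theorem 3.2).
3. For $\beta\ge54\Phi(\alpha)$, the worst spectral radius $\rho_\sharp$ over $\mathcal C$ has a gap $1-\rho_\sharp^2$ that we determine up to absolute constants (Theorem 4.1). The best gap over all $\alpha,\beta>0$ is of order $(\kappa+\kappa\tau+\sqrt\kappa\,\tau^2)^{-1/2}$, and explicit parameters attain this order (Theorem 4.2).

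We borrow two ideas. Testing stability on the imaginary axis against low-rank Hermitian perturbations comes from the theory of structured stability radii [9, 10]. The angle argument in Lemma 3.3 is Gustafson's argument for products of positive operators [11]; see also Strang [12].

Section 2 reduces the iteration to a quadratic eigenvalue problem. Section 3 treats convergence, and Section 4 treats the rate and the choice of parameters. Examples follow in Section 5 and conclusions in Section 6.

## 2. The SFHSS iteration method and its eigenvalue problem

Let $\mathcal T=I-\mathcal P^{-1}\mathcal A$, and set $\rho(\mathcal T)=\infty$ if $\mathcal P$ is singular. We say that the method *converges* if $\rho(\mathcal T)<1$. Convergence thus includes the nonsingularity of $\mathcal P$, which can fail (Example 5.2).

We use the scaled quantities

$$\hat H=\frac2\alpha H,\quad \hat S=\frac2\alpha S,\quad \gamma=\frac4{\alpha\beta},\quad h=\frac{2h_1}\alpha,\quad L=\frac{2h_2}\alpha,\quad s=\frac{2\sigma}\alpha ,$$

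so that $\kappa=L/h$ and $\tau=s/h$. We also define

$$F(z)=-z^2(I+\hat H\hat S)-z(\hat H+\hat S).$$

The matrix $\hat H\hat S$ is similar to the skew-symmetric matrix $\hat H^{1/2}\hat S\hat H^{1/2}$. Hence $I+\hat H\hat S$ is nonsingular for every $\alpha>0$. So is

$$\mathcal R=\mathcal P-\tfrac12\mathcal A=\tfrac14\operatorname{diag}\big(\alpha(I+\hat H\hat S),\ \beta B^*B\big).$$

**Lemma 2.1.** The eigenvalues of $\mathcal Z=-\frac12\mathcal R^{-1}\mathcal A$ are the numbers $z\ne0$ for which

$$F(z)u=\gamma\Pi u\tag{2.1}$$

has a solution $u\neq0$. The method converges if and only if all of them have negative real part. If $\mathcal P$ is nonsingular, the eigenvalues of $\mathcal T$ are $\lambda=(1+z)/(1-z)$, and

$$1-|\lambda|^2=\frac{-4\operatorname{Re}z}{|1-z|^2}.\tag{2.2}$$

*Proof.* Zero is not an eigenvalue because $\mathcal A$ is nonsingular. For $z\ne0$, the second block row of $(2z\mathcal R+\mathcal A)x=0$ says that $v=\frac2{\beta z}(B^*B)^{-1}B^*u$. The first block row then becomes (2.1). The other assertions follow from $\mathcal P=\mathcal R(I-\mathcal Z)$ and $\mathcal P-\mathcal A=\mathcal R(I+\mathcal Z)$. □

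For a unit vector $u$ and $z\in\mathbb C$, put

$$p=u+z\hat Su,\qquad q=zu+\hat Su,\qquad \nu=1+\|\hat Su\|^2 .$$

Since $u^*\hat Su$ is purely imaginary, expansion gives

$$F(z)u=-z(q+\hat Hp),\qquad \operatorname{Re}p^*q=\nu\operatorname{Re}z,\qquad \|p\|^2+\|q\|^2=(1+|z|^2)\nu.\tag{2.3}$$

If $A\in\mathcal C$, every vector $w$ satisfies

$$h\|w\|^2\le w^*\hat Hw,\qquad \|\hat Hw\|^2\le L\,w^*\hat Hw,\qquad \|w\|\,\|\hat Hw\|\le\sqrt\kappa\;w^*\hat Hw.\tag{2.4}$$

Finally, let

$$\Gamma_1=\max\Big\{\frac1{\sqrt\kappa},\frac1{\kappa s^2},\frac1\tau\Big\},\qquad \Gamma_2=\max\Big\{\frac1{\sqrt\kappa},\frac1{\sqrt\kappa s^2}\Big\},\qquad \Gamma=\min\{\Gamma_1,\Gamma_2\}.$$

Because $\kappa\ge1$, we have

$$\Gamma=\max\Big\{\frac1{\sqrt\kappa},\ \frac1{\kappa s^2},\ \min\Big\{\frac1\tau,\frac1{\sqrt\kappa s^2}\Big\}\Big\}=\frac4{\alpha\Phi(\alpha)}.\tag{2.5}$$

## 3. Convergence analysis of the SFHSS method

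The first lemma is the convergence theorem for HSS [2] in our variables.

**Lemma 3.1.** If $z\ne0$ and $\operatorname{Re}z\ge0$, then $F(z)$ is nonsingular.

*Proof.* Suppose $F(z)u=0$ with $\|u\|=1$. By (2.3), $q=-\hat Hp$ and $p^*\hat Hp=-\nu\operatorname{Re}z\le0$. Thus $p=q=0$, contrary to the last identity in (2.3). □

**Lemma 3.2.** For fixed $A$, $B$ and $\alpha>0$, the method converges for all sufficiently large $\beta$.

*Proof.* Otherwise (2.1) has solutions with $\gamma_j\to0$, $z_j\ne0$, $\operatorname{Re}z_j\ge0$ and $\|u_j\|=1$. The $z_j$ are bounded because $I+\hat H\hat S$ is nonsingular. Multiplying (2.1) by $u_j^*/z_j$ and taking real parts gives

$$\operatorname{Re}z_j+\gamma_j\|\Pi u_j\|^2\operatorname{Re}(1/z_j)+u_j^*\hat Hu_j+\operatorname{Re}(z_ju_j^*\hat H\hat Su_j)=0.$$

Hence $|z_j|\,\|\hat H\hat S\|\ge\lambda_{\min}(\hat H)$. The limit of a convergent subsequence of $(z_j,u_j)$ now contradicts Lemma 3.1. □

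By Lemma 3.1 we may define, for real $t\ne0$,

$$G(t)=F(it)^{-1}=\Big[t^2\Big(I+\frac4{\alpha^2}HS\Big)-\frac{2it}\alpha A\Big]^{-1}.$$

Note that $G(t)\to0$ as $|t|\to\infty$. Let $W(X)=\{y^*Xy:\|y\|=1\}$ denote the numerical range, which is compact and convex by the Toeplitz–Hausdorff theorem.

We call $\gamma>0$ *critical* for $A$ if $1/\gamma\in W(G(t))$ for some real $t\ne0$. Equivalently, some $u\ne0$ satisfies

$$y=F(it)u,\qquad \gamma\,u^*y=\|y\|^2.\tag{3.1}$$

Since $F(-it)=\overline{F(it)}$, we may always take $t>0$. If (3.1) holds, the projector $\Pi_y=yy^*/\|y\|^2$ satisfies $\gamma\Pi_yu=y$. By Lemma 2.1, the method then fails to converge for $B=y$.

**Lemma 3.3.** Let $A\in\mathcal C$, and let (3.1) hold with $t>0$. Put $\gamma_\kappa=4\sqrt\kappa/(\sqrt\kappa+1)^2$. Then

$$t\ge\frac1{\sqrt\kappa\,s},\qquad \gamma\ge\gamma_\kappa(1+t^2),\qquad \gamma\ge\frac\Gamma6 .$$

*Proof.* Take $\|u\|=1$, write $\hat S=iK$ with $K$ Hermitian, and put $w=u-tKu$. The numbers $w^*u$ and $w^*Ku$ are real, and

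$$y=t^2u+tKu-it\hat Hw=(1+t^2)u-w-it\hat Hw.\tag{3.2}$$

From $y=\gamma\Pi_yu$ we get $\|y\|\le\gamma$ and $\|y-\frac\gamma2u\|=\frac\gamma2$.

As $u^*y$ is real, (3.2) gives $\operatorname{Re}u^*\hat Hw=0$. By (2.4),

$$u^*\hat Hu=t\operatorname{Re}u^*\hat HKu\le ts\sqrt\kappa\;u^*\hat Hu.$$

This proves the first inequality.

For the second we may assume $\gamma<1+t^2$, since $\gamma_\kappa\le1$. Then $D=(1+t^2)I-\gamma\Pi_y$ is positive definite and $u=D^{-1}(w+it\hat Hw)$. In particular $w\ne0$. Since $w^*u$ is real, the vectors $D^{-1}w$ and $\hat Hw$ are orthogonal for the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

A Hermitian matrix $X$ with spectrum in $[x_1,x_2]\subset(0,\infty)$ turns a vector through an angle of at most $\arcsin\frac{x_2-x_1}{x_2+x_1}$, because $\|I-\frac2{x_1+x_2}X\|\le\frac{x_2-x_1}{x_2+x_1}$. The triangle inequality for angles therefore yields

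$$\arcsin\frac{\gamma}{2(1+t^2)-\gamma}+\arcsin\frac{\kappa-1}{\kappa+1}\ge\frac\pi2 .$$

Thus $\gamma/(2(1+t^2)-\gamma)\ge2\sqrt\kappa/(\kappa+1)$, which is the second inequality. It implies $\gamma\ge(1+t^2)/\sqrt\kappa$.

If $ts\ge\frac12$, this last bound gives $\gamma\ge\Gamma_2/4$. Suppose instead that $ts<\frac12$, so that $\frac12\le\|w\|\le\frac32$ and $w^*u\ge\frac12$. We have $\operatorname{Im}w^*y=-t\,w^*\hat Hw$ by (3.2), and $\operatorname{Im}w^*y=-t\operatorname{Im}(Ku)^*y$ by the definition of $w$. Hence

$$\frac h4\le w^*\hat Hw=\operatorname{Im}(Ku)^*\Big(y-\frac\gamma2u\Big)\le\frac{s\gamma}2 ,$$

and so $\gamma\ge1/(2\tau)$. Moreover,

$$\gamma\ge\frac{\operatorname{Re}w^*y}{\|w\|}\ge\frac{t^2}3-ts .$$

If $t\ge6s$, then $\gamma\ge t^2/6\ge1/(6\kappa s^2)$. If $t<6s$, the first inequality gives $6\sqrt\kappa s^2>1$, so again $\gamma\ge1/\sqrt\kappa\ge1/(6\kappa s^2)$. Thus $\gamma\ge\Gamma_1/6$ whenever $ts<\frac12$. □

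We now define the thresholds. With the range of $B$ taken over $\mathbb C$, let

$$\beta_*(\alpha;A,B)=\frac4\alpha\sup\Big(\{0\}\cup\big(\mathbb R\cap\{y^*G(t)y:\ t\ne0,\ y\in\operatorname{range}B,\ \|y\|=1\}\big)\Big),\tag{3.3}$$

and let $\beta_*(\alpha;A)=\beta_*(\alpha;A,I_n)$. Clearly $\beta_*(\alpha;A,B)\le\beta_*(\alpha;A)$.

Every $A$ lies in some class $\mathcal C$. By Lemma 3.3, positive values in (3.3) occur only for $|t|$ bounded away from zero. Since $G$ is continuous and vanishes at infinity, the supremum is finite and attained. If $\beta_*(\alpha;A)>0$, then $4/(\alpha\beta_*(\alpha;A))$ is the smallest critical number.

**Theorem 3.1.** Let $A$ be real with positive definite symmetric part, and let $\alpha,\beta>0$.

(i) If $B$ has full column rank and $\beta>\beta_*(\alpha;A,B)$, the SFHSS method converges.

(ii) The method converges for every complex $B$ of full column rank if and only if $\beta>\beta_*(\alpha;A)$.

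(iii) If $A=I_k\otimes A_0$ with $k\ge2$, then $\beta_*(\alpha;A)=\beta_*(\alpha;A_0)$, and (ii) also holds with "real $B$" in place of "complex $B$".

(iv) $\beta_*(\alpha;A)=0$ if and only if $A$ is symmetric.

*Proof.* (i) Suppose the method does not converge. The eigenvalues of $\mathcal Z$ depend continuously on $\beta$. By Lemmas 2.1 and 3.2, some $\beta'\ge\beta$ gives an eigenvalue $it$ with real $t\ne0$. Put $\gamma'=4/(\alpha\beta')$, and let $u$ solve (2.1). Then $y=F(it)u=\gamma'\Pi u$ is a nonzero vector in the range of $B$, and

$$y^*G(t)y=y^*u=\|y\|^2/\gamma'.$$

Hence $\beta\le\beta'\le\beta_*(\alpha;A,B)$.

(ii) Sufficiency follows from (i). Now let $0<\beta\le\beta_*(\alpha;A)$. It is enough to show that $\gamma$ itself is critical.

Put $J(t)=W(G(t))\cap\mathbb R$. Let the smallest critical number $\gamma_*\le\gamma$ satisfy (3.1) with $t_*>0$ and $u_*$. The quantity

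$$\operatorname{Im}u^*F(it)u=t\big(t\operatorname{Im}u^*\hat H\hat Su-u^*\hat Hu\big)\tag{3.4}$$

vanishes at $(t_*,u_*)$. For $t\ge t_*$ it is therefore nonnegative at $u_*$, whereas it is negative at every real $u\ne0$. So it vanishes at some $u\ne0$, and $y=F(it)u$ makes $y^*G(t)y$ real. Thus $J(t)$ is a nonempty compact interval for every $t\ge t_*$.

Consider the set of $t\ge t_*$ for which $J(t)$ meets $[1/\gamma,\infty)$, and the set of $t\ge t_*$ for which it meets $(-\infty,1/\gamma]$. Both sets are closed, and together they cover $[t_*,\infty)$. The first contains $t_*$, and the second contains all large $t$. By connectedness they have a common point $t$. At this point $1/\gamma\in J(t)$, so $\gamma$ is critical.

(iii) Here $G(t)=I_k\otimes G_0(t)$, where $G_0$ is formed from $A_0$. Convexity gives $W(G(t))=W(G_0(t))$, so the thresholds agree. If $\beta\le\beta_*(\alpha;A)$, the proof of (ii) provides $t,u_0,y_0$ satisfying (3.1) for $A_0$. The block vectors

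$$u=(u_0,iu_0,0,\dots,0),\qquad y=(y_0,iy_0,0,\dots,0)$$

satisfy (3.1) for $A$, and $y^Ty=y^Tu=0$. Therefore the real matrix $B=(\operatorname{Re}y,\operatorname{Im}y)$ has rank two and projector $\Pi=\Pi_y+\Pi_{\bar y}$. It follows that $\gamma\Pi u=y$, so (2.1) holds with $z=it$.

(iv) If $S=0$, then (3.4) never vanishes for $t\ne0$ and $u\ne0$, and there is no critical number. If $S\ne0$, then $t^2G(t)$ tends to $(I+\hat H\hat S)^{-1}$ as $t\to\infty$. This limit has eigenvalues $1/(1\pm i\omega)$ for some $\omega>0$. For large $t$, the matrix $G(t)$ thus has eigenvalues in the open first and fourth quadrants. The segment joining them lies in $W(G(t))$ and crosses the positive real axis. □

**Remark 3.1.** Write $G(t)=G_1(t)+iG_2(t)$ with $G_1(t),G_2(t)$ Hermitian. The minimax theorem, applied to $\operatorname{Re}\zeta+\mu\operatorname{Im}\zeta$ for $\zeta\in W(G(t))$ and $\mu\in\mathbb R$, gives for $S\ne0$

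$$\beta_*(\alpha;A)=\frac4\alpha\,\sup_{t>0}\ \inf_{\mu\in\mathbb R}\ \lambda_{\max}\big(G_1(t)+\mu G_2(t)\big).$$

Only two scalar variables occur, and the inner problem is convex.

**Corollary 3.1.** If (1.3) holds for every unit vector $u$, then $\beta>\beta_*(\alpha;A,B)$. Thus Theorem 3.1(i) contains [8, Theorem 3.1] with its conditions imposed for every $u$.

*Proof.* We may assume that $\beta_*=\beta_*(\alpha;A,B)$ is positive. Then (3.1) holds for $\gamma_*=4/(\alpha\beta_*)$, some real $t\neq0$, a unit vector $u$ and some $y\in\operatorname{range}B$. By (3.4), $d\ne0$ and $t=\alpha a/(2d)$. Consequently

$$u^*y=t^2\Big(1+\frac{4c}{\alpha^2}\Big)+\frac{2tb}\alpha=\frac{a(\alpha^2a+4ac+4bd)}{4d^2}.$$

Since $y=\Pi y$, we also have $(u^*y)^2\le e\|y\|^2=e\gamma_*u^*y$. Hence $\beta_*\le4e/(\alpha\,u^*y)$, and this is less than $\beta$ by (1.3). □

We turn to the class $\mathcal C$. Put

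$$\beta_\sharp(\alpha)=\sup_{A\in\mathcal C}\beta_*(\alpha;A),\qquad \gamma_\sharp=\frac4{\alpha\beta_\sharp(\alpha)}.$$

Then $\gamma_\sharp$ is the infimum of the critical numbers of all members of $\mathcal C$. The next lemma produces critical numbers.

**Lemma 3.4.** Let $X$ be a complex Hermitian matrix with spectrum in $[h,L]$, and let $t>0$. Suppose that $u\ne0$, $u^*w\in\mathbb R$ and $\|u-w\|\le ts\|u\|$. If $y=(1+t^2)u-w-itXw$ satisfies $u^*y>0$, then $\gamma_\sharp\le\|y\|^2/u^*y$.

*Proof.* Since $u^*(u-w)$ is real, there is a Hermitian $K$ with $Ku=(u-w)/t$ and $\|K\|\le s$. One may take a real multiple of a Householder reflection or of the identity. By (3.2), the pair $(X,iK)$ in place of $(\hat H,\hat S)$ satisfies (3.1) with $\gamma=\|y\|^2/u^*y$.

Now replace each matrix $M$ of the pair by $\left(\begin{smallmatrix}\operatorname{Re}M&-\operatorname{Im}M\\ \operatorname{Im}M&\operatorname{Re}M\end{smallmatrix}\right)$, with real and imaginary parts taken entrywise. A unitary similarity independent of $M$ takes this matrix to $M\oplus\overline M$. After multiplication by $\alpha/2$, the resulting real pair defines a member of $\mathcal C$ for which $\gamma$ is critical. □

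**Theorem 3.2.** For every $\alpha>0$,

$$\frac{\Phi(\alpha)}{54}\le\beta_\sharp(\alpha)\le6\,\Phi(\alpha).\tag{3.5}$$

If $\beta>\beta_\sharp(\alpha)$, the method converges for all $A\in\mathcal C$ and all $B$ of full column rank. If $\beta<\beta_\sharp(\alpha)$, it fails to converge for some $A\in\mathcal C$ and some real $B$.

Moreover, the method converges for all $A\in\mathcal C$ and all $B$ of full column rank whenever

$$\alpha\beta\ge\sqrt\kappa+2+\frac1{\sqrt\kappa}.\tag{3.6}$$

The right side of (3.6) cannot be replaced by a smaller number independent of $\sigma$.

*Proof.* The statements about $\beta>\beta_\sharp$ and $\beta<\beta_\sharp$ follow from Theorem 3.1, because $A\in\mathcal C$ implies $I_2\otimes A\in\mathcal C$. Lemma 3.3 and (2.5) give the upper bound in (3.5). Condition (3.6) means $\gamma\le\gamma_\kappa$, while every critical number exceeds $\gamma_\kappa$. So (3.6) is sufficient.

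It remains to prove that (3.6) is sharp and that $\gamma_\sharp\le54\Gamma$. We apply Lemma 3.4 to three families.

*First family.* Take the scalars $X=h$, $u=1$, $w=0$ and $t=1/s$. Then $\gamma_\sharp\le1+s^{-2}$. For $\kappa<4$ this is at most $2/\sqrt\kappa+4/(\kappa s^2)\le6\Gamma$.

*Second family.* Let $\varepsilon=\kappa^{-1/2}$, and take

$$X=\operatorname{diag}(h,L),\qquad u=(1,\varepsilon)^T,\qquad w=\frac{1-\varepsilon}{1+\varepsilon}(1,-\varepsilon)^T,\qquad t=\frac{3\varepsilon}s .$$

Then $u^*Xw=0$, $u^*(u-w)=2\varepsilon$, $\|u-w\|^2=2\varepsilon\gamma_\kappa\le8\varepsilon^2$ and $\|Xw\|^2\le hL\|u\|^2$. Hence

$$\gamma_\sharp\le\frac{t^4\|u\|^2+4\varepsilon t^2+2\varepsilon\gamma_\kappa+t^2\|Xw\|^2}{t^2\|u\|^2+2\varepsilon}\le\frac4{\sqrt\kappa}+\frac{18}{\kappa s^2}+hL.\tag{3.7}$$

If $\sigma\to\infty$ with $\alpha,h_1,h_2$ fixed, then $t\to0$ and the middle expression tends to $\gamma_\kappa$. This proves the sharpness of (3.6).

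*Third family.* Assume $\kappa\ge4$ and put $\mu_0=\frac12\sqrt{hL}$. Let $\mu,t>0$ satisfy

$$\mu\le\mu_0,\qquad \mu^2t^2\ge16/\kappa.\tag{3.8}$$

Set $w_1=(1,-\mu t)^T$, $w_2=(\mu t,1)^T$ and $\varphi=-2h/(\mu t)-i\mu$. In the orthonormal basis obtained by normalizing $w_1,w_2$, let $X$ have the matrix

$$\begin{pmatrix}2h&\bar\varphi\\ \varphi&L-h\end{pmatrix}.$$

By (3.8), $|\varphi|^2\le hL/2\le h(L-2h)$. Therefore $hI\preceq X\preceq LI$. Take

$$u=(1,0)^T,\qquad w=\frac{\theta\,w_1}{1+\mu^2t^2},\qquad \theta=\frac{(1+t^2)\mu}{\mu+2h}.$$

From $Xw_1=2hw_1+\varphi w_2$ we obtain

$$w_1+itXw_1=(1+\mu^2t^2)\,(1,\,-2ih/\mu)^T.$$

Hence $y=\frac{2h\theta}\mu(1,i)^T$. Lemma 3.4 gives

$$\gamma_\sharp\le\frac{4h\theta}\mu,\qquad\text{provided that}\qquad \|u-w\|^2=\frac{\mu^2t^2+(\theta-1)^2}{1+\mu^2t^2}\le t^2s^2.\tag{3.9}$$

First choose $\mu=\min\{s,\mu_0\}$, so that $h/\mu=\max\{1/\tau,2/\sqrt\kappa\}$. If $\mu L\ge8$, take $t^2=2h/\mu$. Then (3.8) holds, $\theta=1$, and (3.9) gives $\gamma_\sharp\le4h/\mu$. If $\mu L<8$, then $hL<8h/\mu$ and we use (3.7). In both cases,

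$$\gamma_\sharp\le\frac4{\sqrt\kappa}+\frac{18}{\kappa s^2}+8\max\Big\{\frac1\tau,\frac2{\sqrt\kappa}\Big\}\le38\,\Gamma_1.\tag{3.10}$$

We still need the bound by $\Gamma_2$. If $\mu_0<\max\{s,2/s\}$, then $1/\tau=2\mu_0/(s\sqrt\kappa)\le4\Gamma_2$. The first inequality in (3.10) then gives $\gamma_\sharp\le54\Gamma_2$.

Otherwise choose $\mu=\mu_0$ and $t=2/s$. Then $\mu t\ge2$, so (3.8) holds. Also $t\le\mu$, so $|\theta-1|\le\max\{1,t^2\}\le\mu t$. It follows that $\|u-w\|^2\le2<t^2s^2$, and (3.9) gives

$$\gamma_\sharp\le\frac{8}{\sqrt\kappa}\Big(1+\frac4{s^2}\Big)\le40\,\Gamma_2 .$$

Together with (3.10), this proves $\gamma_\sharp\le54\Gamma$. □

## 4. The spectral properties of the iteration matrix

Let $\rho_\sharp(\alpha,\beta)$ be the supremum of $\rho(\mathcal T)$ over all $A\in\mathcal C$ and all real $B$ of full column rank. Put

$$\Lambda=L+\frac{s^2}h=h(\kappa+\tau^2)$$

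and

$$\Delta=\max\Big\{\frac1h,\,L,\,\frac\gamma h,\,\frac\Lambda\gamma\Big\}=\max\Big\{\frac\alpha{2h_1},\ \frac{2h_2}\alpha,\ \frac2{\beta h_1},\ \frac\beta2\Big(h_2+\frac{\sigma^2}{h_1}\Big)\Big\}.$$

Note that $\Delta^2\ge L/h=\kappa\ge1$.

Assume for now that $A\in\mathcal C$ and $\beta\ge54\Phi(\alpha)$, that is, $\gamma\le\Gamma/54$. Let $z\neq0$ and a unit vector $u$ satisfy (2.1). By Theorem 3.2, $\xi=-\operatorname{Re}z$ is positive. With $p,q,\nu$ as in Section 2, we write

$$r=|z|,\qquad R=1+r^2,\qquad \eta=\frac{\gamma\Pi u}z,\qquad \delta=p^*\hat Hp,\qquad E=\nu+\frac{\|\eta\|^2}\gamma .$$

The definition of $\eta$ and (2.3) give

$$q+\hat Hp+\eta=0,\qquad r\|\eta\|\le\gamma,\qquad \operatorname{Re}u^*\eta=-\frac{\xi\|\eta\|^2}\gamma,\tag{4.1}$$

and

$$\delta=\xi\nu-\operatorname{Re}p^*\eta.\tag{4.2}$$

By (2.4), both $\|p\|^2$ and $\|\hat Hp\|^2$ are at most $\Delta\delta$.

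**Lemma 4.1.** Under these assumptions, $\|p\|\ge\frac13$ implies $RE\le166\,\Delta\delta$.

*Proof.* We have $\delta\ge h/9$, so both $1$ and $\gamma$ are at most $9\Delta\delta$. By definition, $\Lambda\le\gamma\Delta$. We also have $\Lambda\le2\Delta$. This is clear if $s\le1$, and if $s>1$ it follows from $\gamma\le\Gamma_2\le1$.

By (4.1) and the Cauchy–Schwarz inequality,

$$\|zu+\eta\|=\|\hat Su+\hat Hp\|\le\Big(\frac{3s}{\sqrt h}+\sqrt L\Big)\sqrt\delta\le\sqrt{10\Lambda\delta}.$$

Since $r\|\eta\|\le\gamma$, either $r$ or $\|\eta\|$ is at most $\sqrt\gamma$. In both cases $\|\eta\|\le\sqrt\gamma+\sqrt{10\Lambda\delta}$, and so $\|\eta\|^2\le2\gamma+20\Lambda\delta$. Consequently

$$\|\eta\|^2\le58\Delta\delta,\qquad \frac{\|\eta\|^2}\gamma\le38\Delta\delta,\qquad \frac{r^2\|\eta\|^2}\gamma\le\gamma\le9\Delta\delta .$$

Finally, (2.3) gives $R\nu=\|p\|^2+\|\hat Hp+\eta\|^2\le119\Delta\delta$. Thus $RE\le(119+38+9)\Delta\delta$. □

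**Theorem 4.1.** Let $\alpha>0$ and $\beta\ge54\Phi(\alpha)$. Then

$$\frac1{200\Delta}\le1-\rho_\sharp(\alpha,\beta)^2\le\frac{32}\Delta .\tag{4.3}$$

The right inequality holds for all $\alpha,\beta>0$.

*Proof.* We begin with the left inequality. By (2.2) and $|1-z|^2\le2R$, it suffices to prove

$$\frac\xi R\ge\frac1{400\Delta}.\tag{4.4}$$

Since $\Delta\ge1$, we may assume $\xi\le R/4$.

*Case 1: $\gamma\le R/(6\sqrt\kappa)$.* Equation (4.1) can be written as

$$p+z\hat Hp=(1-z^2)u-z\eta.\tag{4.5}$$

Here $|1-z^2|^2=R^2-4\xi^2\ge\frac34R^2$. Hence

$$\|p\|+r\|\hat Hp\|\ge\Big(\frac{\sqrt3}2-\frac16\Big)R>\frac23R,$$

and one of the two terms on the left is at least $R/3$.

Suppose that $r\|\hat Hp\|\ge R/3$. Then $\|\eta\|\le\gamma/r\le\|\hat Hp\|/(2\sqrt\kappa)$, so $|p^*\eta|\le\delta/2$ by (2.4). Now (4.2) gives $\xi\nu\ge\delta/2$. Also

$$R\nu\le\|p\|^2+\tfrac94\|\hat Hp\|^2\le\tfrac{13}4\Delta\delta,$$

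and (4.4) follows.

Suppose that $\|p\|\ge R/3$. Substituting for $p$ from (4.5) gives

$$-\operatorname{Re}p^*\eta=\frac{\xi\|\eta\|^2}\gamma+\gamma\|\Pi u\|^2\,\frac{\operatorname{Re}z^3}{r^2}-\xi\|\eta\|^2+\operatorname{Re}\big(\bar z(\hat Hp)^*\eta\big).$$

We have $|\operatorname{Re}z^3|\le3\xi r^2$. The last term is at most

$$\gamma\|\hat Hp\|\le\frac{\|p\|\,\|\hat Hp\|}{2\sqrt\kappa}\le\frac\delta2 .$$

Thus (4.2) yields $\xi(E+3\gamma)\ge\delta/2$. Since $3\gamma R\le R^2/2\le\frac92\|p\|^2$, Lemma 4.1 gives $R(E+3\gamma)\le171\Delta\delta$. This proves (4.4).

*Case 2: $\gamma>R/(6\sqrt\kappa)$.* The bound $\gamma\le\Gamma_2/54$ now forces $\gamma\le1/(54\sqrt\kappa s^2)$. Hence $Rs^2<\frac19$, and

$$\|p-u\|\le rs<\tfrac13,\qquad \tfrac23\le\|p\|\le\tfrac43 .$$

By Lemma 4.1, it suffices to show that $\xi E\ge\delta/2$. The bound $\gamma\le\Gamma_1/54$ forces $\gamma\le1/(54\tau)$ or $\gamma\le1/(54\kappa s^2)$. We distinguish three possibilities.

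(a) Let $\gamma\le1/(54\tau)$. Then $|(p-u)^*\eta|\le s\gamma\le h/54\le\delta/2$. By (4.1) and (4.2), $\delta\le\xi E+\delta/2$.

(b) Let $rs\sqrt\kappa\le\frac13$. Multiply the first equation of (4.1) by $u^*$ and take real parts. With (2.4), this gives

$$\xi E\ge\xi\Big(1+\frac{\|\eta\|^2}\gamma\Big)=\operatorname{Re}u^*\hat Hp\ge\delta-rs\|\hat Hp\|\ge\delta-\tfrac32rs\sqrt\kappa\,\delta\ge\frac\delta2 .$$

(c) Let $\gamma\le1/(54\kappa s^2)$ and $rs\sqrt\kappa>\frac13$. Then $\gamma<r^2/6$, so $\|\eta\|<r/6$. From $\gamma>1/(6\sqrt\kappa)$ we get $\sqrt\kappa s^2<\frac19$, so $s<r/3$. Multiplying the first equation of (4.1) by $p^*$ gives $z\,p^*u+\delta=-p^*(\hat Su+\eta)$. Hence

$$|z+\delta|\le\frac r3+\frac43\Big(\frac r3+\frac r6\Big)=|z|.$$

Squaring gives $\xi\ge\delta/2$, and $E\ge1$. The left inequality in (4.3) is proved.

For the right inequality take

$$A=\operatorname{diag}(h_1,h_2,h_2)\oplus\begin{pmatrix}h_1&\sigma\\-\sigma&h_1\end{pmatrix},$$

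and let $B$ consist of the last three columns of $I_5$. We may assume that the method converges for this problem. By (2.2), each eigenvalue $z$ of $\mathcal Z$ then gives

$$1-\rho_\sharp^2\le4\min\{|\operatorname{Re}z|,\ |\operatorname{Re}(1/z)|\}.$$

Equation (2.1) decouples. Its roots include $-h$ and $-L$. They also include the reciprocals of the roots of

$$\gamma\zeta^2+(h_0+is_0)\zeta+1+ih_0s_0=0,\qquad (h_0,s_0)=(L,0)\ \text{or}\ (h,s).$$

Both roots $\zeta$ have negative real part, and their sum is $-(h_0+is_0)/\gamma$. The root of larger modulus therefore satisfies

$$|\operatorname{Re}\zeta|\le\frac{h_0}\gamma,\qquad |\operatorname{Re}(1/\zeta)|=\frac{|\operatorname{Re}\zeta|}{|\zeta|^2}\le\frac{4\gamma h_0}{h_0^2+s_0^2}.$$

Altogether,

$$1-\rho_\sharp^2\le\min\Big\{4h,\ \frac4L,\ \frac{4h}\gamma,\ \frac{16\gamma}L,\ \frac{16\gamma h}{s^2}\Big\}\le\frac{32}\Delta .\qquad\square$$

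**Remark 4.1.** For $A\in\mathcal C$ and $\beta\ge54\Phi(\alpha)$, the spectrum of the preconditioned matrix $\mathcal P^{-1}\mathcal A$ lies in the disc with center $1$ and radius $(1-1/(200\Delta))^{1/2}$. This disc does not depend on $B$ or on the dimensions.

We can now optimize over all parameters, including those not covered by the left inequality in (4.3).

**Theorem 4.2.** Let $\Omega=(\kappa+\kappa\tau+\sqrt\kappa\,\tau^2)^{1/2}$. The parameters

$$\alpha_0=2h_1\Omega,\qquad \beta_0=\frac{54\,\alpha_0}{h_1h_2+\sigma^2}$$

satisfy

$$1-\rho_\sharp(\alpha_0,\beta_0)^2\ge\frac1{10800\,\Omega}.$$

Conversely, $1-\rho_\sharp(\alpha,\beta)^2\le335/\Omega$ for all $\alpha,\beta>0$.

*Proof.* For $(\alpha_0,\beta_0)$ we have $h=1/\Omega$ and $\gamma=(\kappa+\tau^2)/(54\Omega^2)$. Since $\Omega^4\ge\kappa\tau^2(\kappa+\tau^2)$,

$$54\gamma\le\frac{\Omega^2}{\kappa\tau^2}=\frac1{\kappa s^2}\le\Gamma .$$

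Thus Theorem 4.1 applies. Each of $1/h$, $L$ and $\gamma/h$ is at most $\Omega$, and $\Lambda/\gamma=54\Omega$. So $\Delta=54\Omega$, which proves the first assertion.

For the converse we may assume $\rho_\sharp(\alpha,\beta)<1$. Theorem 3.2 then gives $\gamma\le54\Gamma_1$. Put $M=\kappa\tau+\sqrt\kappa\,\tau^2$. If $\gamma\le54\max\{1/\sqrt\kappa,1/\tau\}$, then

$$\Delta^2\ge\frac\Lambda{h\gamma}\ge\frac{(\kappa+\tau^2)\min\{\sqrt\kappa,\tau\}}{54}\ge\frac M{108}.$$

Otherwise $\gamma\le54/(\kappa s^2)$, and

$$\Delta^4\ge\frac\Lambda{h^3\gamma}\ge\frac{(\kappa+\tau^2)\kappa\tau^2}{54}\ge\frac{M^2}{108}.$$

In both cases $M\le108\Delta^2$. Since $\kappa\le\Delta^2$, we obtain $\Omega^2\le109\Delta^2$. The right inequality in (4.3) and $32\sqrt{109}<335$ finish the proof. □

## 5. Examples

The following examples are worked out analytically.

**Example 5.1.** Let $H=h_1I$ and $\|S\|=\sigma>0$. Lemma 3.3 with $\kappa=1$ shows that every critical number is at least $1+s^{-2}$. Equality holds for $t=1/s$ and a vector $u$ with $\hat Su=isu$. Hence

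$$\beta_*(\alpha;A)=\frac{16\sigma^2}{\alpha(\alpha^2+4\sigma^2)}.$$

In this commuting case, (1.3) with $e=1$ leads to the same value. The bound $16\sigma^2/\alpha^3$ stated in [8, Corollary 3.1] is larger by the factor $1+4\sigma^2/\alpha^2$.

**Example 5.2.** Let $A=\left(\begin{smallmatrix}1&\sigma\\-\sigma&\kappa\end{smallmatrix}\right)$ with $\kappa>1$. For $u=(1,1)^T/\sqrt2$ we have $b=d=0$ and $c=-(\kappa-1)\sigma/2$. So (1.3) fails at this vector for every $\beta$ if $\alpha^2\le2(\kappa-1)\sigma$. For $\kappa=\sigma=100$, this excludes all $\alpha\le140$. In contrast, (3.6) gives convergence for every $\alpha>0$ and every $B$ as soon as $\alpha\beta\ge12.1$.

For small $\beta$ the method need not even be defined. Take $\kappa=9$, $\sigma=2$, $B=(3,-5)^T$, $\alpha=2$ and $\beta=1/17$. Then

$$\mathcal P=\frac12\begin{pmatrix}2&4&3\\-20&10&-5\\-3&5&1\end{pmatrix},\qquad \mathcal P\begin{pmatrix}1\\1\\-2\end{pmatrix}=0 .$$

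**Example 5.3.** The convection-diffusion matrix of [8, Example 5.2] on an $l\times l$ grid has the form $I_2\otimes A_0$. By Theorem 3.1(iii), $\beta_*(\alpha;A)$ is its exact threshold for convergence with all real $B$.

For a fixed nonzero convection coefficient, the extreme eigenvalues of $H$ are of orders $1$ and $l^2$, and $\|S\|$ is of order $l$. Hence $\Omega$ and $\alpha_0$ are of order $l^{3/2}$, and $\beta_0$ is of order $l^{-1/2}$. For these parameters Theorem 4.2 gives $\rho(\mathcal T)\le1-c_0l^{-3/2}$, with $c_0>0$ independent of $l$ and $B$. Optimality of this order is proved for the class $\mathcal C$, not for this particular matrix.

## 6. Conclusions

The SFHSS method needs no restriction on the shift $\alpha$. For a given $A$, convergence for all complex constraint matrices holds exactly when $\beta>\beta_*(\alpha;A)$. On the class $\mathcal C$, the threshold and the best attainable rate are determined up to absolute constants, and so is the rate for each pair with $\beta\ge54\Phi(\alpha)$.

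We have not optimized these constants, and the rate very close to the threshold remains open. Our results concern the stationary iteration and the spectrum. They do not determine the best parameters for preconditioned GMRES.
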